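# Estimating an endpoint with high order moments under small measurement errors of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high order moments estimator of an endpoint in the Weibull domain of attraction is known to be asymptotically Gaussian when the sample is observed exactly. We obtain asymptotic normality at the same rate, with an estimated standard error, when the observations carry small additive errors which are independent of the sample and whose laws are unknown. If $p_n$ is the order of the moments, all independent centered errors bounded by $1/p_n$ are allowed, although $1/p_n$ is of larger order than the standard error. Heavy-tailed errors are allowed under an explicit condition. The tail exponent $\alpha$ is unknown and the tail need not be smooth. For $\alpha\neq2$, we also find the minimax rate over Hall-type classes when the level of the errors tends to 0, for errors that are bounded, sub-Gaussian or have $r\ge1$ moments. This rate changes form at $r=\alpha$.

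**AMS Subject Classifications:** 62G32, 62G05, 62G20.

**Keywords:** Endpoint estimation, high order moments, measurement error, fractional derivative, asymptotic normality, minimax rate.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent variables distributed as $X$, whose right endpoint $\theta<\infty$ is to be estimated, and write $G(u)=\mathbb P(X>\theta-u)$. The Weibull domain of attraction consists of the laws with $G(u)=u^\alpha L(1/u)$, where $\alpha>0$ and $L$ is slowly varying. Girard *et al.* (2012) estimate $\theta$ from four empirical moments of $e^X$, with orders comparable to $p_n\to\infty$. Set
$$N_n=nG(1/p_n),\qquad v_n=p_n\sqrt{N_n}.$$
Their Theorem 3 gives a Gaussian limit at rate $v_n$ when $N_n\to\infty$ and $N_n\eta^2(p_n)\to0$. Here $\eta(x)=xL'(x)/L(x)$ must satisfy their condition $(A_2)$, which requires differentiability, ultimate monotonicity and regular variation. Other estimators based on exact data are studied by Hall (1982), Aarssen and de Haan (1994) and, for every $\alpha>0$, Wang *et al.* (2019).

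In this paper we only observe
$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,$$
and the laws of the errors are unknown. Small errors already defeat the original estimator. Errors equal to $\pm1/p_n$ with equal probabilities multiply $\mathbb E e^{qX}$ by $\cosh(q/p_n)$. This moves the population version of the estimator by a quantity of exact order $1/p_n$, that is, by about $\sqrt{N_n}$ standard errors.

Much of the work on noisy endpoints assumes Gaussian errors, with known variance (Goldenshluger and Tsybakov, 2004; Brunel *et al.*, 2021) or unknown variance (Kneip *et al.*, 2015; Leng *et al.*, 2019). Florens *et al.* (2020) assume symmetric errors. Morozov (2022) gives conditions under which small errors, possibly dependent on the sample, leave the limit law of the maximum unchanged. The closest work is that of Hall and Simar (2002). For a density with a jump, so that $\alpha=1$, and small unimodal errors, they locate the steepest point of the density of the $Y_i$ and obtain a bias of the order of the error variance. We know of no earlier limit law at rate $v_n$, and of no minimax rate, for errors of size $1/p_n$ when both $\alpha$ and the error law are unknown.

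The construction is motivated by the approximation
$$\mathbb E e^{zY}\approx Cz^{-\alpha}\,\mathbb Ee^{z(\theta+\varepsilon)}$$
for large $z$. Multiplying by $z^\alpha$, that is, differentiating $\alpha$ times, should reveal the law of $\theta+\varepsilon$, whose mean is $\theta$. For $\alpha=1$, this effect of differentiation underlies the method of Hall and Simar. We use it for fractional $\alpha$, and we estimate $\alpha$ by the smallest order of differentiation which leaves no mass at a distance from the endpoint.

For $\Phi$ smooth with compact support and $\gamma\in\mathbb R$, the Weyl derivative (see Samko *et al.*, 1993) is
$$D^\gamma\Phi(w)=\frac{(-1)^m}{\Gamma(m-\gamma)}\int_0^\infty x^{m-\gamma-1}\Phi^{(m)}(w+x)\,dx,$$
which does not depend on the nonnegative integer $m>\gamma$. Fix three $C^\infty$ functions:

- $\Phi_0$ equals 1 on $[-3,3]$ and vanishes outside $[-5,5]$;
- $\Phi_1(w)=w\,\Phi_0(w)$;
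- $\Phi_2$ is nonnegative, not identically 0, and vanishes outside $[4,5]$.

Flatness removes bias terms of all orders, as it does for the flat-top kernels of Politis and Romano (1999). Let $t_n$ be the $k_n$th largest of the $Y_i$, and put
$$T_j(\gamma)=\sum_{i=1}^nD^\gamma\Phi_j\big(p_n(t_n-Y_i)\big).$$
Our estimators are
$$\widehat\alpha_n=\inf\{\gamma\ge0:\ T_2(\gamma)\le0\},\qquad \widehat u_n=\frac{T_1(\widehat\alpha_n)}{T_0(\widehat\alpha_n)},\qquad \widehat\theta_n=t_n-\frac{\widehat u_n}{p_n}.$$
A statistic which is undefined is given an arbitrary value. The $T_j$ are linear in the empirical moments $\widehat\mu_q=n^{-1}\sum_ie^{qY_i}$ whose order has real part $p_n$. Indeed, Fourier inversion gives
$$T_j(\gamma)=\frac n{2\pi \mathrm i}\int_{\operatorname{Re}z=1}z^\gamma\Big[\int e^{zw}\Phi_j(w)\,dw\Big]e^{-zp_nt_n}\,\widehat\mu_{zp_n}\,dz .$$

Section 2 establishes the rate of convergence and the asymptotic normality of $\widehat\theta_n$, and then the minimax rate. Section 3 works out examples. The lemmas are proved in the Appendix.

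## 2 Main results

The exponent $\alpha>0$ is fixed, but the laws of $X$ and of the errors may depend on $n$. Our first assumption is

$(H_0)$ The errors $\varepsilon_1,\dots,\varepsilon_n$ are integrable, mutually independent, and independent of $(X_1,\dots,X_n)$.

They need not be identically distributed. Let $\varepsilon$ be independent of $X$, with law equal to the average of the laws of the $\varepsilon_i$. The two sources of bias are measured by
$$A_n=\sup_{0<u\le8}\left|\frac{G(u/p_n)}{G(1/p_n)}-u^\alpha\right|,$$
$$\Delta_n=p_n|\mathbb E\varepsilon|+\mathbb E\left[\left(p_n|\varepsilon|+\frac{G(8|\varepsilon|)}{G(1/p_n)}\right)\mathbf 1_{\{p_n|\varepsilon|>1\}}\right].$$
In particular, $\Delta_n=0$ for centered errors bounded by $1/p_n$. We assume

$(H_1)$ $N_n\to\infty$, $N_n/n\to0$, $A_n\to0$ and $\Delta_n\to0$.

$(H_2)$ $k_n\to\infty$, $k_n/N_n\to0$ and $N_n\Delta_n/k_n\to0$.

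Under $(H_1)$, a sequence satisfying $(H_2)$ always exists. For a fixed law in the Weibull domain, $N_n/n\to0$ and $A_n\to0$ follow from $p_n\to\infty$, since monotone functions converging to a continuous limit do so uniformly on compact intervals.

**Theorem 1.** *If $(H_0)$, $(H_1)$ and $(H_2)$ hold, then*
$$|\widehat\alpha_n-\alpha|+p_n|\widehat\theta_n-\theta|=\mathrm O_{\mathbb P}\big(N_n^{-1/2}+A_n+\Delta_n\big).$$

**Proof.** Write $p=p_n$, $N=N_n$, $W_i=p(\theta-Y_i)$ and $\widehat s=p(t_n-\theta)$, so that $p(t_n-Y_i)=W_i+\widehat s$. By Lemma 3, there are nonrandom $s_n$ with $|s_n|\le1+\mathrm o(1)$ and $\widehat s-s_n\xrightarrow{\mathbb P}0$.

Let $Q_n$ be the law of $S=-p\varepsilon$ given $|S|\le1$. Since $\mathbb P(|S|>1)\le\Delta_n$ and $|\mathbb E[S\mathbf 1_{\{|S|\le1\}}]|\le\Delta_n$, the mean of $Q_n$ is $\mathrm O(\Delta_n)$. Define
$$\Lambda_nf=\int\!\!\int_0^\infty f(u+x)\,\alpha u^{\alpha-1}du\,Q_n(dx),\qquad \mathbb G_nf=\frac1{\sqrt N}\sum_{i=1}^n\{f(W_i)-\mathbb Ef(W_i)\}.$$
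For $(\gamma,s)$ in $\mathcal K=[0,\alpha+1/2]\times[-2,2]$, let
$$f_{j,\gamma,s}(w)=\frac{D^\gamma\Phi_j(w+s)}{\Gamma(\alpha+1)},\qquad Z_j(\gamma,s)=\frac1N\sum_{i=1}^nf_{j,\gamma,s}(W_i).$$
Then $T_j(\gamma)=N\Gamma(\alpha+1)Z_j(\gamma,\widehat s)$. These functions vanish for $w\ge7$, and by Lemma 1(iii) they satisfy the assumptions of Lemma 2, as do their derivatives in $\gamma$. Lemma 1(i) gives
$$z_j(\gamma,s):=\Lambda_nf_{j,\gamma,s}=\int D^{\gamma-\alpha}\Phi_j(s+x)\,Q_n(dx).$$
Each partial derivative of $z_j$ is therefore bounded on $\mathcal K$, uniformly in $n$. By Lemma 2, uniformly on $\mathcal K$,
$$Z_j=z_j+N^{-1/2}\,\mathbb G_nf_{j,\gamma,s}+\mathrm O(A_n+\Delta_n),\qquad \partial_\gamma Z_j=\partial_\gamma z_j+\mathrm o_{\mathbb P}(1),\tag{1}$$
and the $C^1(\mathcal K)$ norm of $(\gamma,s)\mapsto\mathbb G_nf_{j,\gamma,s}$ is $\mathrm O_{\mathbb P}(1)$.

Since $|s+x|\le3$ on the support of $Q_n$, we have, whatever the error laws,
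$$z_0(\alpha,s)=1,\qquad z_1(\alpha,s)=s+\mathrm O(\Delta_n),\qquad z_2(\alpha,s)=0.\tag{2}$$
Moreover, Lemma 1(ii) shows that
$$z_2(\gamma,s)=(\alpha-\gamma)\,\kappa_n(\gamma,s),\qquad \kappa_n(\gamma,s)=\int\!\!\int_4^5\frac{(y-s-x)^{\alpha-\gamma-1}}{\Gamma(1+\alpha-\gamma)}\,\Phi_2(y)\,dy\,Q_n(dx).$$
As $1\le y-s-x\le8$, the function $\kappa_n$ lies between two positive constants on $\mathcal K$. Fix a small $\delta>0$. By (1), with probability tending to 1, $Z_2(\cdot,\widehat s)$ is positive on $[0,\alpha-\delta]$ and negative at $\alpha+\delta$. Hence $\widehat\alpha_n\xrightarrow{\mathbb P}\alpha$, and $Z_2(\widehat\alpha_n,\widehat s)=0$ with probability tending to 1.

Put $c_j=\partial_\gamma z_j(\alpha,s_n)$ and $f_j=f_{j,\alpha,s_n}$. The $c_j$ are bounded, and $c_2=-\kappa_n(\alpha,s_n)$ is bounded away from 0. Let $\mathcal R_n$ denote any term of the form $\mathrm o_{\mathbb P}(N^{-1/2})+\mathrm O_{\mathbb P}(A_n+\Delta_n)$. By (1), (2) and the $C^1$ bound,
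$$Z_2(\alpha,\widehat s)=\frac{\mathbb G_nf_2}{\sqrt N}+\mathcal R_n,\qquad (\widehat sZ_0-Z_1)(\alpha,\widehat s)=\frac{\mathbb G_n(s_nf_0-f_1)}{\sqrt N}+\mathcal R_n .$$
The mean value theorem gives $0=Z_2(\alpha,\widehat s)+(\widehat\alpha_n-\alpha)(c_2+\mathrm o_{\mathbb P}(1))$, and thus
$$\widehat\alpha_n-\alpha=-\frac{\mathbb G_nf_2}{c_2\sqrt N}+\mathcal R_n.\tag{3}$$
In the same way,
$$p(\widehat\theta_n-\theta)=\widehat s-\widehat u_n=\frac{(\widehat sZ_0-Z_1)(\alpha,\widehat s)+(\widehat\alpha_n-\alpha)(s_nc_0-c_1+\mathrm o_{\mathbb P}(1))}{Z_0(\widehat\alpha_n,\widehat s)},$$
where the denominator tends to 1 in probability. With $\lambda_n=(s_nc_0-c_1)/c_2$, we obtain
$$p(\widehat\theta_n-\theta)=\frac{\mathbb G_n\psi_n}{\sqrt N}+\mathcal R_n,\qquad \psi_n=s_nf_0-f_1-\lambda_nf_2.\tag{4}$$
The theorem follows from (3) and (4). ∎

We turn to the limit law. Define the standard error $\widehat{\mathrm{se}}_n\ge0$ by
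$$\widehat\lambda_n=\frac{\widehat u_nT_0'(\widehat\alpha_n)-T_1'(\widehat\alpha_n)}{T_2'(\widehat\alpha_n)},\qquad \widehat{\mathrm{se}}_n^{\,2}=\frac{\sum_{i=1}^n\big\{D^{\widehat\alpha_n}[\widehat u_n\Phi_0-\Phi_1-\widehat\lambda_n\Phi_2]\big(p_n(t_n-Y_i)\big)\big\}^2}{p_n^2\,T_0(\widehat\alpha_n)^2}.$$

**Theorem 2.** *Assume $(H_0)$, $(H_1)$, $(H_2)$ and $\sqrt{N_n}\,(A_n+\Delta_n)\to0$. Then the nonrandom sequence $V_n=\Lambda_n(\psi_n^2)$ is eventually bounded away from 0 and $\infty$, and*
$$\frac{v_n(\widehat\theta_n-\theta)}{\sqrt{V_n}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat\theta_n-\theta}{\widehat{\mathrm{se}}_n}\xrightarrow{d}\mathcal N(0,1).$$

**Proof.** The functions $\psi_n$, $\psi_n'$ and $\psi_n''$ are uniformly bounded and vanish on $[7,\infty)$, so $V_n$ is bounded. For large $n$ and $|x|\le3/2$, Lemma 1(i) gives
$$\int_0^\infty\psi_n(u+x)\,\alpha u^{\alpha-1}du=[s_n\Phi_0-\Phi_1-\lambda_n\Phi_2](s_n+x)=-x.$$
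Differentiating at $x\in[-1,1]$ shows that $\sup_{0\le u\le8}|\psi_n'(u+x)|\ge8^{-\alpha}$. Since $\psi_n''$ is bounded, $|\psi_n'(\cdot+x)|\ge8^{-\alpha}/2$ on a subinterval of $[0,8]$ whose length does not depend on $n$ or $x$. Consequently $\int_0^\infty\psi_n^2(u+x)\alpha u^{\alpha-1}du$ is bounded below by a positive constant, and so is $V_n$.

By Lemma 2(i), $N^{-1}\sum_i\mathbb E\psi_n^2(W_i)=V_n+\mathrm o(1)$. By inequality (7) of the Appendix,
$$\frac1N\sum_{i=1}^n\{\mathbb E\psi_n(W_i)\}^2\le\frac CN\sum_{i=1}^n\mathbb P(W_i<7)^2=\mathrm O\Big(\frac Nn+\Delta_n\Big)\to0.$$
Thus $\mathbb G_n\psi_n$ has variance $V_n+\mathrm o(1)$. Its summands are independent, centered and bounded by $C/\sqrt N$. Lindeberg's theorem and (4) give the first limit.

Next, (1) and Theorem 1 imply that $\widehat u_n-s_n$ and $\widehat\lambda_n-\lambda_n$ tend to 0 in probability. Lemma 2, applied to the products $f_{j,\gamma,s}f_{l,\gamma,s}$, yields
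$$\frac1N\sum_{i=1}^n(f_{j,\widehat\alpha_n,\widehat s}\,f_{l,\widehat\alpha_n,\widehat s})(W_i)=\Lambda_n(f_jf_l)+\mathrm o_{\mathbb P}(1).$$
Expanding the square in $\widehat{\mathrm{se}}_n^{\,2}$ and using $Z_0(\widehat\alpha_n,\widehat s)\xrightarrow{\mathbb P}1$, we get $v_n^2\,\widehat{\mathrm{se}}_n^{\,2}=V_n+\mathrm o_{\mathbb P}(1)$. The second limit follows. ∎

Theorem 2 covers every law of $X$ and every sequence $(p_n)$ allowed in Theorem 3 of Girard *et al.* (2012). Under their condition $(A_2)$, $|\eta|$ tends to 0, is ultimately nonincreasing and is regularly varying. Therefore
$$\left|\ln\frac{L(p/u)}{L(p)}\right|\le|\eta(p/8)|\,|\ln u|$$
for $0<u\le8$ and large $p$. The inequality $|e^x-1|\le|x|e^{|x|}$ then gives $A_n=\mathrm O(|\eta(p_n)|)$.

Their hypotheses thus give a Gaussian limit at their rate $v_n$ for all independent centered errors bounded by $1/p_n$, with any $k_n\to\infty$ such that $k_n=\mathrm o(N_n)$. More generally, the errors need only satisfy $(H_0)$ and $\sqrt{N_n}\Delta_n\to0$, and then any $k_n$ with $\sqrt{N_n}\le k_n=\mathrm o(N_n)$ can be used. The estimator differs from theirs, and we do not claim that its variance constant is smaller.

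Independence among the errors can also be removed. Suppose only that the vector of errors is independent of the sample, and replace $|\mathbb E\varepsilon|$ in $\Delta_n$ by $\mathbb E|n^{-1}\sum_i\varepsilon_i|$. Conditionally on the errors, $(H_0)$ holds with constant errors, and the conditional value of $\Delta_n$ has this modified $\Delta_n$ as its expectation. If the modified $\Delta_n$ satisfies the hypotheses of Theorem 2, then every subsequence has a further subsequence along which the conditional hypotheses hold almost surely. By dominated convergence, the studentized limit remains valid.

We now ask how large the errors can be for any estimator. Fix $\beta>0$ and $B\ge8$. Let $\mathcal F$ be the set of laws with a finite right endpoint such that, for some $c_F\in[1/B,B]$,
$$\left|\frac{G(u)}{c_Fu^\alpha}-1\right|\le Bu^\beta,\qquad 0<u\le1 .$$
Let $\sigma_n>0$ tend to 0. The errors are now independent and identically distributed, independent of the sample, with law in
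$$\mathcal Q_n=\{\text{laws such that }\mathbb E\varepsilon=0\text{ and }\mathbb E\Psi(|\varepsilon|/\sigma_n)\le1\}.$$
Here $\Psi:[0,\infty)\to[0,\infty]$ satisfies $\Psi(0)=0$, $\Psi(1)=1$ and one of two conditions:

$(E_1)$ $\Psi(x)/x^{\alpha\vee1}$ is nondecreasing. We then set $\omega_n(p)=1/\Psi(1/(\sigma_np))$.

$(E_2)$ $\Psi(x)=x^r$ with $1\le r<\alpha$. We then set $\omega_n(p)=\sigma_n^rp^\alpha$.

Condition $(E_1)$ includes errors bounded by $\sigma_n$, by taking $\Psi=\infty$ on $(1,\infty)$. It also includes sub-Gaussian errors, with $\Psi(x)=x^{\alpha\vee1}e^{x^2-1}$, and errors with $r\ge\alpha\vee1$ moments. Define
$$\rho_n(p)=p^{-\beta}+\sqrt{p^\alpha/n},\qquad R_n=\inf_{1\le p\le n^{1/\alpha}}\frac{\rho_n(p)+\omega_n(p)}p .\tag{5}$$

**Theorem 3.** *Assume $(E_1)$ or $(E_2)$, and $\sigma_n\to0$.*

*(i) For every $M_n\to\infty$, there are sequences $(p_n)$ and $(k_n)$, depending only on $(M_n)$ and the classes, such that*
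$$\sup_{\mathcal F\times\mathcal Q_n}\mathbb P\big(|\widehat\theta_n-\theta|>M_nR_n\big)\to0 .$$

*(ii) If $\alpha\ne2$, there is $c_*>0$ such that, for all large $n$ and every estimator $\widetilde\theta_n$,*
$$\sup_{\mathcal F\times\mathcal Q_n}\mathbb P\big(|\widetilde\theta_n-\theta|\ge c_*R_n\big)\ge1/4 .$$

**Proof.** (i) Let $p_n\to\infty$. Uniformly on $\mathcal F$, we have $N_n\asymp np_n^{-\alpha}$, $A_n=\mathrm O(p_n^{-\beta})$ and $G(u)\le C\min(u^\alpha,1)$.

We also have $\Delta_n\le C\omega_n(p_n)$. Under $(E_1)$, the integrand in $\Delta_n$ is at most $C(p_n|\varepsilon|)^{\alpha\vee1}\mathbf 1_{\{p_n|\varepsilon|>1\}}$. This is at most $C\omega_n(p_n)\Psi(|\varepsilon|/\sigma_n)$ if $0<\omega_n(p_n)<\infty$, and vanishes almost surely if $\omega_n(p_n)=0$. Under $(E_2)$, the integrand is at most $Cp_n^\alpha|\varepsilon|^r$.

The function $\omega_n(p)/p$ is nondecreasing, and $\omega_n(q_n)=1$ for $q_n=1/\sigma_n$ under $(E_1)$ and for $q_n=\sigma_n^{-r/\alpha}$ under $(E_2)$. If $q_n\le n^{1/\alpha}$, the ratio in (5) is at least $1/q_n$ for $p\ge q_n$, and at most $3/q_n$ at $q_n$. In every case we can therefore choose $p_n^*\in[1,n^{1/\alpha}]$ with $\omega_n(p_n^*)\le1$ at which this ratio is at most $6R_n$. Since $\omega_n(p)\to0$ for each fixed $p$, we have $R_n\to0$, and so $p_n^*\to\infty$.

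Take $m_n\to\infty$ with $m_n=\mathrm o(p_n^*)$ and $m_n^{1+\beta}=\mathrm o(M_n)$. Put
$$p_n=p_n^*/m_n,\qquad \overline N_n=np_n^{-\alpha},\qquad k_n=\Big\lceil\overline N_n\big(\omega_n(p_n)+1/\overline N_n\big)^{1/2}\Big\rceil .$$
Then $\overline N_n\ge m_n^\alpha$ and $\omega_n(p_n)\le1/m_n$. Hence $(H_1)$ and $(H_2)$ hold along any sequence of models in $\mathcal F\times\mathcal Q_n$. Along each such sequence, Theorem 1 gives $\widehat\theta_n-\theta=\mathrm O_{\mathbb P}(m_n^{1+\beta}R_n)$. This proves (i).

(ii) We change signs and work with left endpoints. A model is a pair made of a law for the signal and a law for the error. Write $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Suppose that two admissible models have endpoints at distance $d$ and observation laws with $nH^2\le1/4$. The total variation distance between the two samples is then at most $1/2$. Every estimator therefore errs by at least $d/2$ with probability at least $1/4$ under one of the models (Le Cam's two-point argument).

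Let $p_{\max}=n^{1/\alpha}$ if $\alpha<2$, and $p_{\max}=n^{1/(\alpha+2\beta)}$ if $\alpha>2$. Set
$$\overline p=\sup\{p\in[1,p_{\max}]:\ \omega_n(p)\le\rho_n(p)\}.$$
Then $\overline p\to\infty$ and $R_n\le2\rho_n(\overline p)/\overline p$. Besides, $\rho_n(p)/p$ varies by a bounded factor on $[\overline p,2\overline p]$. Below, $c$ is a sufficiently small positive constant, and $g$, $g_d$ and $J$ are defined before Lemma 4.

*Case 1: $2\overline p\ge p_{\max}$.* We use error-free models. If $\alpha<2$, compare $4g$ with $4g(\cdot-d)$, where $d=cn^{-1/\alpha}$. If $\alpha>2$, compare $4g$ with $4g_d$, where $h=1/p_{\max}$ and $d=ch^{1+\beta}$. By Lemma 4, these laws belong to $\mathcal F$ and $nH^2\le1/4$. In both situations $d$ is at least a constant times $R_n$.

In the remaining cases, $p:=2\overline p<p_{\max}$. Write $h=1/p$ and $\rho=\rho_n(p)$. Then $\rho\le2$ and $\rho<\omega_n(p)$, and it suffices to separate the endpoints by a constant times $h\rho$. One of the following holds:
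$$\text{(a)}\quad\rho\le2h^\beta;\qquad\qquad\text{(b)}\quad\alpha<2\ \text{ and }\ nh^\alpha\rho^2\le4 .\tag{6}$$

*Case 2: $2\overline p<p_{\max}$ and $(E_1)$ holds.* Let $P$ have density $4g$. Put $\pi=c\rho$, $d=3\pi h/4$ and
$$Q=\{(1-\pi)\delta_0+\pi J\}*\delta_{-d}.$$
This law is centered. Since $\Psi(\pi x)\le\pi\Psi(x)$,
$$\int\Psi(|x|/\sigma_n)\,Q(dx)\le2\pi\Psi(h/\sigma_n)\le2c,$$
so $Q\in\mathcal Q_n$. The model $(P,Q)$ has endpoint 0 and observation law $P'*\delta_{-d}$, where $P'=(1-\pi)P+\pi P*J$.

The distribution function of $P'$ equals $(1-\pi)u^\alpha/2$ on $[0,h/2]$. On $[h/2,1]$, its relative deviation from this function is at most $2\pi$. Under (6a), it follows that $P'\in\mathcal F$. The model $(P'*\delta_{-d},\delta_0)$ then has endpoint $-d$ and exactly the same observation law as $(P,Q)$.

Under (6b), we use $(P*\delta_{-d},\delta_0)$ instead. Lemma 4(iv) gives $nH^2(P',P)\le Cn\pi^2h^\alpha\le4Cc^2$, as required.

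*Case 3: $2\overline p<p_{\max}$ and $(E_2)$ holds.* We use the fact that a law with an atom of mass larger than $1/2$ has, after a shift, a convolution logarithm. This idea is due to Cuppens; see Lindner *et al.* (2018). Let $d=ch\rho$ and, identifying densities with measures,
$$P=g+\tfrac34\delta_2,\qquad P_d=g_d+\tfrac34\delta_2 .$$
Thus $P=\frac34\delta_2*(\delta_0+\nu)$ and $P_d=\frac34\delta_2*(\delta_0+\nu_d)$, where $\nu=\frac43g*\delta_{-2}$ and $\nu_d=\frac43g_d*\delta_{-2}$ both have mass $1/3$.

The signed measures with finite norm $\|\mu\|=\int(1+\tau|x|)^r|\mu|(dx)$ form a commutative Banach algebra under convolution. Fix $\tau>0$ so small that $\|\nu\|\le2/5$. Since $\alpha>1$ and $g_d-g$ is supported in $[0,1]$, Lemma 4(ii) gives $\|\nu_d-\nu\|\le Cdh^{\alpha-1}\to0$. Eventually $\|\nu_d\|\le1/2$, and the logarithmic series defines
$$\ell=\ln(\delta_0+\nu_d)-\ln(\delta_0+\nu),$$
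with $\ell(\mathbb R)=0$, $\|\ell\|\le2\|\nu_d-\nu\|$ and $P_d=P*\exp\ell$.

Let $\ell=\ell_+-\ell_-$ be the Jordan decomposition, and let $Q_\pm=\exp(\ell_\pm-\ell_\pm(\mathbb R)\delta_0)$. These are compound Poisson laws, and
$$P*Q_+=P_d*Q_-,\qquad \|Q_\pm-\delta_0\|\le e^{2\|\ell\|}-1\le Cdh^{\alpha-1}.$$
Their means $m_\pm$ are therefore $\mathrm O(dh^{\alpha-1})=\mathrm o(d)$. Their centered absolute moments of order $r$ are at most
$$Cdh^{\alpha-1}=Cc\,h^\alpha\rho\le Cc\,h^\alpha\omega_n(p)=Cc\,\sigma_n^r .$$
Hence $Q_\pm*\delta_{-m_\pm}\in\mathcal Q_n$. The models
$$(P*\delta_{m_+},\ Q_+*\delta_{-m_+})\qquad\text{and}\qquad(P_d*\delta_{m_-},\ Q_-*\delta_{-m_-})$$
have the same observation law, and their endpoints eventually differ by at least $d/2$.

Under (6a), both models are admissible by Lemma 4(i). Under (6b), replace $P_d$ in the second model by $g(\cdot-d)+\frac34\delta_2$, which belongs to $\mathcal F$ and has the same endpoint. Convolution does not increase $H$, so Lemma 4(iv) gives $nH^2\le Cnd^2h^{\alpha-2}\le4Cc^2$. The proof is complete. ∎

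For errors bounded by $\sigma_n$, the rate (5) takes two forms.

1. If $\alpha>2$, then $R_n\asymp n^{-(1+\beta)/(\alpha+2\beta)}+\sigma_n^{1+\beta}$. The first term is the best rate approached by Girard *et al.* (2012), with $\beta$ equal to minus their second order parameter. It remains the minimax rate if and only if $\sigma_n=\mathrm O(n^{-1/(\alpha+2\beta)})$.

2. If $\alpha<2$, then $R_n\asymp n^{-1/\alpha}+n^{-1/2}\sigma_n^{1-\alpha/2}+\sigma_n^{1+\beta}$. In particular, $v_nR_n\to\infty$ whenever $\sigma_np_n\to\infty$. No estimator can then keep the rate $v_n$ uniformly over the classes, so the order $1/p_n$ of the errors allowed by Theorem 2 cannot be increased.

For $\alpha=2$, Theorems 1, 2 and 3(i) apply, but we prove no matching lower bound. Data-driven choices of $p_n$ and $k_n$ are not studied here.

## 3 Illustration

The examples below are analytic; no simulations are reported. The first model of Girard *et al.* (2012) has
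$$G(u)=u^{\tau_1\tau_2}(1+u^{\tau_1})^{-\tau_2}.$$
Take $(\tau_1,\tau_2)=(1,3)$, so that $\alpha=3$ and $\beta=1$. Let $p_n=m_nn^{1/5}$, where $m_n\to\infty$ arbitrarily slowly. By Theorem 2, the interval $\widehat\theta_n\pm1.96\,\widehat{\mathrm{se}}_n$ has asymptotic level 95% and length of order $m_n^{1/2}n^{-2/5}$. This holds for all errors satisfying $(H_0)$ that are centered and bounded by $n^{-1/5}/m_n$. Each error may thus be almost as large as the square root of the length of the interval.

For any $\alpha>2$, balancing the terms in (5) gives
$$R_n\asymp n^{-(1+\beta)/(\alpha+2\beta)}+h_n^{1+\beta},$$
with $h_n$ as in Table 1.

| Errors | $h_n$ | Largest order of $\sigma_n$ preserving the rate $n^{-2/5}$ when $(\alpha,\beta)=(3,1)$ |
|---|---|---|
| Bounded | $\sigma_n$ | $n^{-1/5}$ |
| Sub-Gaussian | $\sigma_n\sqrt{\ln(1/\sigma_n)}$ | $n^{-1/5}/\sqrt{\ln n}$ |
| $r$ moments, $r\ge\alpha$ | $\sigma_n^{r/(r+\beta)}$ | $n^{-(r+1)/(5r)}$ |
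| $r$ moments, $1\le r<\alpha$ | $\sigma_n^{r/(\alpha+\beta)}$ | $n^{-4/(5r)}$ |

Table 1: Effect of centered errors of unknown law on the minimax rate, for $\alpha>2$ and $\sigma_n\to0$.

The change at $r=\alpha$ reflects the two constructions in the proof of Theorem 3. When $r\ge\alpha$, the least favorable errors move points which are already near the endpoint. When $r<\alpha$, they carry a few points there from the bulk of the distribution.

## 4 Appendix: Auxiliary results

We begin with classical properties of the Weyl derivative. The function $1/\Gamma$ is understood as an entire function.

**Lemma 1.** *Let $\Phi$ be $C^\infty$ with support in $[-5,5]$. Then $D^\gamma\Phi(w)$ is $C^\infty$ in $(\gamma,w)$ and vanishes for $w\ge5$. Moreover:*

*(i) $\displaystyle\int_0^\infty D^\gamma\Phi(w+u)\,\alpha u^{\alpha-1}du=\Gamma(\alpha+1)\,D^{\gamma-\alpha}\Phi(w)$.*

*(ii) If $w$ lies strictly to the left of the support of $\Phi$, then*
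$$D^\gamma\Phi(w)=\frac1{\Gamma(-\gamma)}\int_w^\infty(y-w)^{-\gamma-1}\Phi(y)\,dy .$$

*(iii) For each $\gamma_1>0$, the function $D^\gamma\Phi(w)$ and each of its partial derivatives are bounded on $[0,\gamma_1]\times\mathbb R$.*

**Proof of Lemma 1.** Smoothness follows by differentiating the definition with $m$ large. Statement (i) follows from Fubini's theorem and
$$\int_0^y(y-u)^{m-\gamma-1}u^{\alpha-1}du=\frac{\Gamma(m-\gamma)\Gamma(\alpha)}{\Gamma(m-\gamma+\alpha)}\,y^{m-\gamma+\alpha-1}.$$
Integrating by parts $m$ times gives (ii). For (iii), use compactness when $-6\le w\le5$. When $w<-6$, use (ii) and the boundedness of $x^{-1}(\ln x)^j$ on $[1,\infty)$ for each $j$. ∎

The next two lemmas use the notation of the proof of Theorem 1, together with $U=\theta-X$, so that $G(u)=\mathbb P(U<u)$.

**Lemma 2.** *Assume $(H_0)$ and $(H_1)$.*

*(i) If $f$ is $C^1$ and vanishes on $[7,\infty)$, then*
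$$\Big|\frac1N\sum_{i=1}^n\mathbb Ef(W_i)-\Lambda_nf\Big|\le C(\|f\|_\infty+\|f'\|_\infty)(A_n+\Delta_n).$$

*(ii) Let $f_\vartheta(w)$ be smooth on $\mathcal K\times\mathbb R$ and vanish for $w\ge7$. If this function and each of its partial derivatives are bounded, then the $C^1(\mathcal K)$ norm of $\vartheta\mapsto\mathbb G_nf_\vartheta$ is $\mathrm O_{\mathbb P}(1)$.*

**Proof of Lemma 2.** The normalized sum in (i) equals $\mathbb Ef(pU+S)/G(1/p)$. For $|x|\le1$,
$$\frac{\mathbb Ef(pU+x)}{G(1/p)}=-\int_0^8f'(u+x)\frac{G(u/p)}{G(1/p)}\,du=\int_0^\infty f(u+x)\,\alpha u^{\alpha-1}du+\mathrm O(\|f'\|_\infty A_n).$$
Integrate this over $\{|S|\le1\}$, and recall that $\mathbb P(|S|>1)\le\Delta_n$ and $|\Lambda_nf|\le8^\alpha\|f\|_\infty$. On $\{|S|>1\}$, the inequality $pU+S<7$ forces $U<8|\varepsilon|$. This event therefore contributes at most $\|f\|_\infty\Delta_n$, which proves (i).

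The same splitting gives
$$\mathbb P(W_i<7)\le G(8/p)+b_i,\qquad 0\le b_i\le1,\qquad\sum_{i=1}^nb_i\le N\Delta_n,\tag{7}$$
where $b_i=\mathbb P(W_i<7,\ p|\varepsilon_i|>1)$. Hence $\sum_i\mathbb P(W_i<7)=\mathrm O(N)$. It follows that $\mathbb G_nf_\vartheta$ and its derivatives in $\vartheta$ of order at most 3 have second moments bounded uniformly in $n$ and $\vartheta$. By Fubini's theorem, the squared norm of $\vartheta\mapsto\mathbb G_nf_\vartheta$ in the Sobolev space $W^{3,2}(\mathcal K)$ has bounded expectation. On a rectangle of $\mathbb R^2$, this space embeds continuously in $C^1$, and (ii) follows. ∎

**Lemma 3.** *Under $(H_0)$, $(H_1)$ and $(H_2)$, there are nonrandom $s_n$ with $|s_n|\le1+\mathrm o(1)$ such that $\widehat s-s_n\xrightarrow{\mathbb P}0$.*

**Proof of Lemma 3.** The variable $-\widehat s$ is the $k_n$th smallest of the $W_i$. Let $K(w)$ be the number of indices with $W_i<w$, and put
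$$K_0(w)=n\,\mathbb E\big[G((w-S)/p)\mathbf 1_{\{|S|\le1\}}\big].$$
By (7) and $(H_2)$, we have $0\le\mathbb EK(w)-K_0(w)\le N\Delta_n=\mathrm o(k_n)$ for $w\le7$. Also $K_0(-1)=0$, while for each $\delta\in(0,1/4)$,
$$K_0(1+\delta)\ge N(1-\Delta_n)(\delta^\alpha-A_n),$$
which eventually exceeds $k_n$. Thus $w_n=\inf\{w:K_0(w)\ge k_n\}$ lies in $[-1,1+\mathrm o(1)]$.

The function $(u+\delta)^\alpha-u^\alpha$ is bounded away from 0 on $[0,3]$, and $A_n\to0$. Hence there is $c_\delta>0$ such that, for large $n$,
$$G((u+\delta)/p)\ge(1+c_\delta)\,G(u/p)\qquad\text{for all }u\le3,$$
the case $u\le0$ being trivial. Consequently $K_0(w+\delta)\ge(1+c_\delta)K_0(w)$ for $w\le2$. Since $K_0(w_n-\delta)<k_n\le K_0(w_n+\delta)$, we get
$$\mathbb EK(w_n-2\delta)\le\frac{k_n}{1+c_\delta}+\mathrm o(k_n),\qquad \mathbb EK(w_n+2\delta)\ge(1+c_\delta)k_n .$$
The variance of $K(w)$ is at most its mean. By Chebyshev's inequality, $K(w_n-2\delta)<k_n\le K(w_n+2\delta)$ with probability tending to 1. The lemma follows with $s_n=-w_n$. ∎

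It remains to describe the densities used in the lower bound. Let
$$g(u)=\frac\alpha8\,u^{\alpha-1}\mathbf 1_{\{0<u\le1\}}+\frac\alpha8\,e^{-\alpha(u-1)}\mathbf 1_{\{u>1\}},$$
which has mass $1/4$, and let $I(u)=\int_{-\infty}^ug$. Fix a smooth nonincreasing function $\phi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For $0<4d\le h\le1/2$, let $g_d$ be the derivative of $u\mapsto I(u-d\phi(u/h))$. It is nonnegative, has mass $1/4$ and has left endpoint $d$. Finally, let $J$ be the uniform law on $[h/2,h]$.

**Lemma 4.** *The following statements hold, with positive constants independent of $d$ and $h$.*

*(i) If $d\le c_0h^{1+\beta}$, then $4g_d$ and $g_d+\frac34\delta_2$ belong to $\mathcal F$, after the change of sign.*

*(ii) If $\alpha>1$, then $\int|g_d-g|\le Cdh^{\alpha-1}$.*

*(iii) If $\alpha>2$, then $H^2(g_d,g)\le Cd^2h^{\alpha-2}$.*

*(iv) If $\alpha<2$, then for $0\le\pi\le1$,*
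$$H^2(g(\cdot-d),g)\le Cd^\alpha,\qquad H^2(g(\cdot-d),g_d)\le Cd^2h^{\alpha-2},$$
$$H^2\big((1-\pi)g+\pi\,g*J,\ g\big)\le C\pi^2h^\alpha .$$

**Proof of Lemma 4.** We have $g_d=g(\cdot-d)$ on $(-\infty,h/2]$ and $g_d=g$ on $[h,\infty)$. The mass given by $g_d$ to $[d,d+u]$ equals $I(u)=u^\alpha/8$ for $u\le h/4$. For $h/4<u\le1$, it lies between $I(u)$ and $I(u+d)\le I(u)(1+Cd/h)$. This proves (i) for $c_0$ small enough.

The function $\ln g$ is locally Lipschitz on $(0,\infty)$, with $|(\ln g)'(u)|\le C(1+1/u)$. Therefore
$$\left|\frac{g(u-x)}{g(u)}-1\right|\le Cx\Big(1+\frac1u\Big)\qquad(0\le x\le1,\ u\ge2x,\ u>0).\tag{8}$$
Since $g_d(u)=g(u-d\phi(u/h))\{1-(d/h)\phi'(u/h)\}$, it follows that
$$\left|\frac{g_d(u)}{g(u)}-1\right|\le\frac{Cd}u\,\mathbf 1_{\{u\le h\}}\qquad(u\ge2d).\tag{9}$$
Each of $g$, $g(\cdot-d)$ and $g_d$ has mass $\mathrm O(d^\alpha)$ on $[0,2d]$. By (9) and the inequality $(\sqrt f-\sqrt g)^2\le(f-g)^2/g$,
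$$\int|g_d-g|\le Cd^\alpha+Cd\int_{2d}^hu^{\alpha-2}du,\qquad H^2(g_d,g)\le Cd^\alpha+Cd^2\int_{2d}^hu^{\alpha-3}du .$$
This gives (ii) and (iii).

If $\alpha<2$, then $\int_y^\infty(1+1/u)^2g(u)\,du\le Cy^{\alpha-2}$ for $0<y\le1$. Taking $y=2d$ and using (8) gives the first bound in (iv). For the second, the two functions agree below $h/2$, and above $h/2$ we compare each of them with $g$, using (8) and (9).

The third distance is at most $\pi^2\int_0^\infty(g*J-g)^2/g$. The function $g*J$ vanishes on $[0,h/2]$, and on $[h/2,2h]$ it is at most $2I(2h)/h\le Cg$. The integral over $[0,2h]$ is thus $\mathrm O(h^\alpha)$. By (8), the integral over $[2h,\infty)$ is at most $Ch^2h^{\alpha-2}$. This completes the proof. ∎
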